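# IMPORTANCE SAMPLING FOR BINARY CONTINGENCY TABLES WITH DIFFUSE COLUMNS: A SQUARE-ROOT VARIANCE BOUND AT EVERY DENSITY

Claude

*Autonomous unpublished manuscript*

Sequential importance sampling is a standard method for counting binary tables with given margins, but its guarantees have been confined to very sparse tables. We construct a conditional Poisson sampler from the Bethe approximation and analyze it without any assumption on the density. Let $\beta_1\ge\cdots\ge\beta_n$ be the column parameters of the conditional Rasch model fitted to the margins, let $c_n$ be the smallest column sum, and put $D=c_n\sum_j\beta_j/\beta_n$. Assume that the margins force no entry, and that every fitted cell probability is $o(1/\log^2D)$ times the fitted variance of its column sum. We show that the squared coefficient of variation of the estimator is then at most $D^{1/2+o(1)}$. This gives a fully polynomial randomized approximation scheme when $D$ is polynomially bounded. The assumptions hold, with $D$ of the order of the number of ones, for broad families of heavy-tailed margins and of dense irregular margins. For the tame margins of Barvinok and Hartigan, the bound improves to $n^{o(1)}$.

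**1. Introduction.** This paper concerns the complexity of sequential importance sampling (SIS) for the number $N$ of solutions to

$$\sum_{j=1}^n x_{ij}=r_i\quad(1\le i\le m),\qquad \sum_{i=1}^m x_{ij}=c_j\quad(1\le j\le n),\qquad x_{ij}\in\{0,1\}.\tag{1}$$

We put $d=\sum_jc_j$. Chen et al. (2005) proposed to build a table column by column, drawing each column from a conditional Poisson distribution, and to estimate $N$ by the reciprocal $L$ of the probability of the resulting table. The number of replications needed is governed by $EL^2/N^2$.

Blanchet (2009) proved that this ratio stays bounded, for one of their samplers, when the $r_i$'s are bounded, $\max_jc_j=o(d^{1/2})$ and $\sum_jc_j^2=O(d)$. Bayati, Kim and Saberi (2010) obtained related results for sparse graphs. In the other direction, Bezáková et al. (2012) found margins on which the basic sampler needs exponentially many replications. They described the question of when SIS performs well as perhaps the most interesting open problem in the area. Harrison and Miller (2013) reported that none of the approximations they had found works well for margins that are both highly irregular and moderately dense. Other proposals have appeared since [Glasserman and Lelo de Larrea (2023), Chen et al. (2026)], but we know of no polynomial variance bound for such margins.

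Our purpose is to give one sampler, and one analysis, for sparse and dense tables alike. Order the columns so that $c_1\ge\cdots\ge c_n$, and suppose that no entry is forced by (1). In the conditional Rasch model the rows are independent, and row $i$ selects $r_i$ columns with probability proportional to the product of their parameters $\beta_j$. Choose the parameters so that the expected column sums are the $c_j$'s, let $z_{ij}$ be the cell probabilities, and put

$$D=c_n(\beta_1+\cdots+\beta_n)/\beta_n .$$

Then $d\le D\le d\beta_1/\beta_n$. We say that a sequence of margins has *diffuse columns* if

$$\max_{i,j}\frac{z_{ij}}{\sum_{l}z_{lj}(1-z_{lj})}=o\Big(\frac1{\log^2D}\Big).\tag{2}$$

Under this condition, our sampler satisfies

$$EL^2/N^2\le D^{1/2+o(1)} .$$

Condition (2) holds, whatever the rows, if all column variances are of larger order than $\log^2D$. It also allows bounded column sums. We verify it, with $D=O(d)$, in the following two cases.

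- *Heavy tails:* $\sum_ir_i^{1+a}+\sum_jc_j^{1+a}=O(d)$ for some fixed $a>0$. This includes Blanchet's regime and power laws with any exponent larger than 2.
- *Dense irregular margins:* some real matrix with these margins has entries bounded away from 0 and 1, and $\log^2n=o(m)$.

For the tame margins of Barvinok and Hartigan (2013) we obtain $EL^2/N^2\le n^{o(1)}$. After a polynomial-time preprocessing step, these tables are therefore counted to any fixed relative accuracy in $(mn)^{1+o(1)}$ operations.

The design follows Blanchet's principle of imitating the zero-variance change-of-measure. We approximate the number of completions of a partial table by a product over rows, with weights taken from the Bethe approximation. The analysis has three ingredients. First, the Bethe weights cancel the first-order term of each local likelihood ratio. Second, when the columns are taken in decreasing order, as Blanchet takes them, the bounds on the second-order terms telescope to $\frac12\log D$. Third, a Lyapunov inequality reduces the required exponential moments to moments of independent rows. No asymptotic formula for $N$ is needed for the general bound.

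We compare the estimator with $N$ through the stable polynomial inequality of Anari and Oveis Gharan (2017) [see also Straszak and Vishnoi (2019), and Vontobel (2013) for the Bethe permanent]. Products of elementary symmetric polynomials were used by Harrison and Miller (2013) to handle prescribed cell weights. For perfect matchings, sequential proposals guided by exact or approximate marginals were analyzed by Anari and Rezaei (2019) and Alimohammadi et al. (2023).

The result has limits. Markov chain methods run in polynomial time for all margins [Jerrum, Sinclair and Vigoda (2004), Bezáková, Bhatnagar and Vigoda (2007), Fu, Qin and Wang (2026)], and we make no such claim. Indeed, no conditional Poisson sampler is efficient for all margins, as we show at the end of Section 5. The examples of Bezáková et al. (2012), in which one row holds a fixed fraction of all the ones, violate (2). Finally, within Blanchet's regime his variance bound is stronger than ours.

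Section 2 collects the facts that we need about conditional Poisson distributions. Section 3 constructs the weights and describes the algorithm. Section 4 contains the one-step estimates. Our main result, Theorem 2, is stated and proved in Section 5.

**2. Counting, conditional Poisson distributions and entropy.** Let $\mathcal P$ be the polytope of matrices with entries in $[0,1]$ and margins $(r_i)$, $(c_j)$. We assume throughout that $c_1\ge\cdots\ge c_n$ and that no entry is forced, that is, $\mathcal P$ meets $(0,1)^{m\times n}$.

*Notational convention.* The $i$th row of a matrix $x$ is $x_i$ and its $j$th column is $x^j$. The vector $w_{-j}$ is $w$ with coordinate $j$ deleted, and $|\cdot|$ is the Euclidean norm. Limits refer to a sequence of margins and are uniform in $i$ and $j$. The letter $C$ denotes a positive constant that may change from line to line. For a vector $\alpha$ with entries in $[0,1]$ we put

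$$W(\alpha)=\sum_i\alpha_i(1-\alpha_i),\qquad \theta(\alpha)=\max_i\alpha_i/W(\alpha).$$

2.1. *Conditional Poisson distributions.* Let $e_k$ be the $k$th elementary symmetric polynomial. For a positive vector $w$, the law $\mathrm{CP}(w,k)$ gives probability $\prod_jw_j^{x_j}/e_k(w)$ to each 0–1 vector $x$ with $k$ ones. Let $\alpha_j(k)$ be the mean of coordinate $j$.

The polynomial $\Delta_k=e_k^2-e_{k-1}e_{k+1}$ is a Schur polynomial. It has nonnegative coefficients and degree at most 2 in each variable. In particular, $e_k(w)$ is log-concave in $k$. Direct computation gives, for $j\ne l$,

$$\alpha_j(k+1)-\alpha_j(k)=\frac{w_j\Delta_k(w_{-j})}{e_k(w)e_{k+1}(w)},\qquad \operatorname{Cov}(X_j,X_l)=-\frac{w_jw_l\Delta_{k-1}(w_{-j,-l})}{e_k(w)^2}.\tag{3}$$

With $\rho=e_{k-1}(w)/e_k(w)$ we have $\alpha_j(k)=\rho w_j(1-\alpha_j(k-1))$, and hence

$$\rho w_j(1-\alpha_j(k))\le\alpha_j(k)\le\rho w_j.\tag{4}$$

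2.2. *The fitted model.* The vector $\beta$ minimizes $\sum_i\log e_{r_i}(\beta)-\sum_jc_j\log\beta_j$. This function is convex in $\log\beta$. Since no entry is forced, the minimizer exists, and it is unique up to scale. The row $z_i$ is the mean of $\mathrm{CP}(\beta,r_i)$, and $z\in\mathcal P$.

Along a row, $z_{ij}$ increases with $\beta_j$ while $z_{ij}/\beta_j$ does not. Thus $\beta_1\ge\cdots\ge\beta_n$ and $c_j/\beta_j\le c_n/\beta_n$, so that $D\ge\max(d,\beta_1/\beta_n)$. We put $\ell=\log D$. Condition (2) reads $\max_j\theta(z^j)=o(\ell^{-2})$. Since $\theta(z^j)\ge1/m$, it forces $m$ and $\ell$ to tend to infinity.

The next result, proved at the end of the section, gives sufficient conditions for (2).

PROPOSITION 1. (i) *Suppose that $\sum_jc_j\min(1,c_jr_{\max}/d)$ and $\sum_ir_i\min(1,r_ic_{\max}/d)$ are at most $d/32$, and that $r_{\max}=o(d/\log^2d)$. Then (2) holds and $D\le2d$.*

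(ii) *Suppose that $\mathcal P$ meets $[\delta_0,1-\delta_0]^{m\times n}$ for a fixed $\delta_0>0$, and that $\log^2n=o(m)$. Then (2) holds, $D=O(d)$, and the $z_{ij}$'s are bounded away from 0 and 1.*

Part (i) contains the heavy-tailed case of the Introduction, because $\min(1,x)\le x^a$ for $0<a\le1$.

2.3. *The entropy cost of a line sum.* Let $\alpha$ have entries in $[0,1]$ and integer sum $k$. Let $H(\alpha)$ be the entropy of independent Bernoulli variables with means $\alpha_i$. Let $K(\alpha,q)$ be their relative entropy with respect to independent Bernoulli variables with means $q_i$. Among laws with mean $\alpha$ on 0–1 vectors with $k$ ones, the largest entropy is

$$H_k(\alpha)=\inf_{w>0}\{\log e_k(w)-\alpha\cdot\log w\}.$$

If $\alpha$ is interior, meaning that $0<\alpha_i<1$ for all $i$, the maximum is attained by the unique law $\mathrm{CP}(w,k)$ with mean $\alpha$ [Chen, Dempster and Liu (1994)]. The function $\Gamma=H-H_k$ is continuous and nonnegative. In the interior, $\partial_i\Gamma=\log w_i-\operatorname{logit}\alpha_i$, up to a constant common to all $i$.

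For an interior point $p$ with sum $k$, define

$$G_p(\alpha)=\Gamma(p)+\nabla\Gamma(p)\cdot(\alpha-p)-\Gamma(\alpha).$$

Let $\mu$ be the conditional Poisson law with mean $p$. If $\nu$ is a law with mean $\alpha$ on vectors with $k$ ones, its entropy is at most $H_k(\alpha)$. Therefore

$$\mathrm{KL}(\nu\,\|\,\mu)\ge K(\alpha,p)-G_p(\alpha).\tag{5}$$

LEMMA 1. *There is $\theta_0>0$ such that the following hold, with absolute constants, whenever $\alpha$ is interior, $\theta=\theta(\alpha)\le\theta_0$, $W=W(\alpha)$ and $\sum_i\xi_i=0$.*

(i) $\Gamma(\alpha)=\frac12\log(2\pi W)+O(1/W)$.

(ii) *The coordinates of $\nabla\Gamma(\alpha)$ differ by $O(\theta)$, and* $|\nabla\Gamma(\alpha)\cdot\xi|\le C|\alpha\cdot\xi|/W+C(\theta|\xi|^2/W)^{1/2}$.

(iii) $-\nabla^2\Gamma(\alpha)[\xi,\xi]\le(1+C\sqrt\theta)\,|\xi|^2/W+C(\alpha\cdot\xi)^2/W^2$.

PROOF. Let $\mathrm{CP}(w,k)$ have mean $\alpha$, and scale $w$ so that the numbers $u_i=w_i/(1+w_i)$ sum to $k$. Let $S$ be a sum of independent Bernoulli variables with means $u_i$. Put $v_i=u_i(1-u_i)$ and $V=\sum_iv_i$. The integer mean $k$ is a mode of $S$. By the local limit theorem, $P(S=k)=\Theta((1+V)^{-1/2})$, and $P(S=k)=(2\pi V)^{-1/2}e^{O(1/V)}$ if $V\ge1/2$.

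After one summand is removed, all point probabilities are still $O((1+V)^{-1/2})$. Hence $\alpha_i\le Cu_i$, $1-\alpha_i\le C(1-u_i)$ and $W\le CV$. By log-concavity, the ratio of the odds of $\alpha_i$ to $w_i$ is largest for the largest weight. It is at least 1 there, because $\sum\alpha_i=\sum u_i$. Thus $\max u_i\le\max\alpha_i$ and $\max u_i/V\le C\theta$. This forces $V\ge1/2$.

Put $a=e^{\mathrm it}-1$, $b=a^2e^{-\mathrm it}$ and $\chi_i=1+u_ia$, and define

$$\langle f\rangle=\frac1{2\pi P(S=k)}\int_{-\pi}^{\pi}f(t)e^{-\mathrm ikt}\prod_l\chi_l(t)\,dt .$$

Since $|\chi_l|\le\exp(-v_lt^2/C)$, for fixed $s\ge 0$ we have

$$\langle f\rangle=O(V^{-s/2})\quad\text{whenever } |f|\le|t|^s/|\chi_i\chi_l|\text{ with }i\ne l.\tag{6}$$

Let

$$g_i=\frac a{\chi_i}=a-\frac{u_ia^2}{\chi_i}=(a-u_ib)-\frac{v_iab}{\chi_i},\qquad m_i=\langle g_i\rangle.\tag{7}$$

Fourier inversion gives $\alpha_i=u_i+v_im_i$ and, for $i\neq l$, $\operatorname{Cov}(X_i,X_l)=v_iv_l(\langle g_ig_l\rangle-m_im_l)$.

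Now $m_i=\langle a\rangle+O(u_i/V)$ and $\sum v_im_i=0$, so $\langle a\rangle$ and all the $m_i$'s are $O(\theta)$. It follows that $\alpha_i(1-\alpha_i)=(1+O(\theta))v_i$ and $V=(1+O(\theta))W$. Note also that $\theta\le1/W$. Part (i) follows, because $\Gamma(\alpha)=-\log P(S=k)-K(\alpha,u)$ and $K(\alpha,u)\le\sum v_im_i^2=O(1/W)$.

Next, $\operatorname{logit}\alpha_i-\log w_i$ and $v_i/(\alpha_i(1-\alpha_i))$ are the values at $(u,x)=(u_i,m_i)$ of

$$\log\frac{1+(1-u)x}{1-ux}\qquad\text{and}\qquad\frac1{(1+(1-u)x)(1-ux)} .$$

By (7), $m_i=\langle a\rangle-u_i\langle b\rangle+O(v_iW^{-3/2})$, where $\langle b\rangle=O(1/W)$. Substitute $x=\langle a\rangle-u\langle b\rangle$ in the two functions. On $[0,\max u_i]$ their first derivatives are $O(1/W)$, and their second derivatives are $O(W^{-2})$ and $O(W^{-1})$, respectively. Linear interpolation between the endpoints errs at $u_i$ by at most $v_i$ times the bound on the second derivative. Since $u_i=\alpha_i+O(\theta v_i)$, we obtain

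$$\partial_i\Gamma=\lambda_0+\lambda_1\alpha_i+O(v_iW^{-3/2}),\qquad \frac{v_i}{\alpha_i(1-\alpha_i)}=\lambda_2+\lambda_3\alpha_i+O(v_i/W),\tag{8}$$

with $\lambda_1,\lambda_3=O(1/W)$ and $\lambda_2=O(1)$. By Cauchy–Schwarz, $\sum v_i|\xi_i|\le C\sqrt\theta\,W|\xi|$. Together with $m_i=O(\theta)$, this proves (ii).

For (iii), put $\psi_i=\xi_i/(\alpha_i(1-\alpha_i))$ and $\eta_i=v_i\psi_i$. The Hessian of $-H_k$ is the inverse of the covariance on vectors of sum zero. Its value at $\xi$ is therefore at least $2\psi\cdot\xi-\operatorname{Var}(\psi\cdot X)$, and so

$$-\nabla^2\Gamma[\xi,\xi]\le\sum_{i\ne l}\psi_i\psi_l\operatorname{Cov}(X_i,X_l)\le\sum_{i\ne l}\eta_i\eta_l\langle g_ig_l\rangle+\sum_i\eta_i^2m_i^2 .$$

Let $\mathcal E=(\alpha\cdot\xi)^2/W^2+\theta|\xi|^2/W$. The last sum is $O(\mathcal E)$. From (8), $\sum\xi_i=0$ and $\alpha_i^2=\alpha_i+O(v_i)$ we get

$$W^{-1/2}\Big|\sum\eta_i\Big|+W^{-1}\Big|\sum u_i\eta_i\Big|+W^{-3/2}\sum v_i|\eta_i|=O(\sqrt{\mathcal E}).$$

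Expand $g_ig_l$ using the last form in (7). In every product with at most one denominator, add and subtract the diagonal $i=l$. By (6) and the previous display, the resulting double sums are $O(\mathcal E)$, and

$$\sum_{i\ne l}\eta_i\eta_l\langle g_ig_l\rangle=-\sum_i\eta_i^2\big(\langle a^2\rangle+O(u_iW^{-3/2})\big)+O(\mathcal E).$$

Here $u_iW^{-3/2}=O(\sqrt\theta/W)$. Finally, integration by parts gives $\sum_lv_l\langle ag_l\rangle=-1-\langle a\rangle$, and $\langle ag_l\rangle=\langle a^2\rangle+O(u_lW^{-3/2})$. Hence $-W\langle a^2\rangle=1+O(\sqrt\theta)$, which proves (iii). □

PROOF OF PROPOSITION 1. For (i), take $w\in[1,2]^n$ and try $\beta_j=c_jw_j$. Let $z_{ij}$ be the corresponding cell probabilities, and let $\rho_i$ be the ratio in (4) for row $i$. The upper bound in (4) gives $\rho_i\ge r_i/(2d)$. If $\rho_i>2r_i/d$, the lower bound would give $r_i=\sum_jz_{ij}\ge2r_i(1-2/32)$, which is impossible. Hence $z_{ij}\le\min(1,4r_ic_j/d)$ and $\rho_i/\sum_l\rho_l\le4r_i/d$. It follows that

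$$\sum_i\rho_iz_{ij}\le\tfrac12\sum_i\rho_i .$$

By (4), the map $w_j\mapsto\beta_j\sum_i\rho_i/\sum_iz_{ij}$ sends $[1,2]^n$ into itself, so it has a fixed point. There the expected column sums are proportional to the $c_j$'s, and hence equal to them. Then $D\le2d$, and $W(z^j)\ge\beta_j\sum_i\rho_i(1-z_{ij})^2\ge c_j/4$. Thus $\theta(z^j)\le16r_{\max}/d$.

For (ii), normalize $b=\log\beta$ to have median zero. Choose $u\in\{-1,0,1\}^n$ with sum zero and $u\cdot b=\|b\|_1$. If $\alpha\in\mathcal P$ has entries in $[\delta_0,1-\delta_0]$, then $\log e_{r_i}(\beta)\ge(\alpha_i+\delta_0u)\cdot b$. The minimum defining $\beta$ is therefore at least $m\delta_0\|b\|_1$. It is at most $mn\log2$, so $\|b\|_1\le n/\delta_0$.

Thus all but $\delta_0n/2$ of the $|b_j|$'s are at most $2/\delta_0^2$. Since $r_i\le(1-\delta_0)n$, (4) gives $\rho_i\le C$, and then $\delta_0m\le c_j\le Cm\beta_j$. Exchanging zeros and ones replaces $\beta_j$ by $1/\beta_j$, so also $\beta_j\le C$. Now (4) gives $\rho_i\ge1/C$ and $z_{ij}\ge1/C$, and by symmetry $1-z_{ij}\ge1/C$. Hence $D=O(d)$ and $\theta(z^j)=O(1/m)$. □

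**3. Approximating the optimal change-of-measure and algorithm design.** Suppose that the columns before $j$ have been filled, leaving row sums $s=(s_1,\dots,s_m)$. The zero-variance sampler chooses the next column $x$ with probability proportional to the number of completions of $s-x$. We replace that number by $v_j(s-x)$, where

$$v_j(s)=\prod_{i=1}^me_{s_i}(y_{i,j+1},\dots,y_{in})$$

for a positive matrix $y$. Here $e_s=0$ if $s<0$ or $s>n-j$. A constant matrix $y$ gives the basic sampler of Chen et al. (2005).

Let $P$ be the law under which the rows are independent and row $i$ has law $\mathrm{CP}(y_i,r_i)$. Let $p$ be its mean, and put $\omega_{ij}=p_{ij}/((1-p_{ij})y_{ij})$. We call $y$ a *Bethe scaling* if, for every $j$, the law $\mu_j=\mathrm{CP}(\omega^j,c_j)$ has mean $p^j$. These are the belief propagation equations for (1), and they imply $p\in\mathcal P$. Define

$$B(\alpha)=H(\alpha)-\sum_i\Gamma(\alpha_i)-\sum_j\Gamma(\alpha^j)\quad(\alpha\in\mathcal P),\qquad N_B=e^{B(p)} .$$

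THEOREM 1. *Assume (2). For all large $D$ there is a Bethe scaling with $y_{ij}=(1+o(1))\beta_j$. It satisfies $p_{ij}=(1+o(1))z_{ij}$, $1-p_{ij}=(1+o(1))(1-z_{ij})$ and $N_B\le N$.*

The proof is given at the end of the section. From now on $y$ denotes this scaling.

ALGORITHM 1.

STEP 1. Order the columns so that $c_1\ge\cdots\ge c_n$. Compute $y$ and tabulate the numbers $e_s(y_{i,j+1},\dots,y_{in})$ for $s\le r_i$. This step is shared by all replications.

STEP 2. Set $s\leftarrow(r_1,\dots,r_m)$ and $L\leftarrow1$.

STEP 3. For $j=1,\dots,n$, let $w$ be the sum of $v_j(s-x)$ over 0–1 vectors $x$ with $c_j$ ones. If $w=0$, output $L=0$ and STOP. Otherwise, draw $x$ with probability $v_j(s-x)/w$, and put $L\leftarrow Lw/v_j(s-x)$ and $s\leftarrow s-x$.

STEP 4. Output $L$.

We write $Q$ for the law of the algorithm, and $E^Q$ and $E^P$ for the two expectations. Every table has positive probability under $Q$, so $E^QL=N$.

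LEMMA 2. *Assume (2). Step 1 can be carried out in time polynomial in $m$, $n$ and $\ell$, to an accuracy that changes the probability of each table by a bounded factor. Each replication takes $O(mn\log^2m)$ arithmetic operations.*

PROOF. An error of $1/(nd)$ in $\log y$ changes each $v_j$ by a factor of at most $e^{1/n}$. It therefore changes the probability of each table by a factor of at most $e^2$.

By (3), the covariance matrix of a conditional Poisson law has nonpositive off-diagonal entries and zero row sums. It is therefore at most twice its diagonal, so $H/2-\Gamma$ is concave on every line. Hence $B$ is concave on $\mathcal P$. By Lemma 1(iii), it is strongly concave on the set where all odds are within a factor 2 of those of $z$. The equations of a Bethe scaling say that $p$ is a stationary point of $B$, so $p$ is its maximizer.

The vector $\beta$, the values and gradients of $B$, and the passage from $p$ to $y$ all come from smooth convex minimizations. These have condition numbers polynomial in $D$. Indeed, $z_{ij}$ and $1-z_{ij}$ are at least $1/(nD)$, and Newton's inequality in (3) gives $-\operatorname{Cov}(X_j,X_l)\ge\operatorname{Var}X_j\operatorname{Var}X_l/k$. The ellipsoid method therefore gives $y$ to the required accuracy in polynomial time.

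In Step 3, $w$ is a coefficient of a product of $m$ linear polynomials. Multiply them along a balanced tree by the fast Fourier transform, and then sample $x$ from the root down. This takes $O(m\log^2m)$ operations per column. □

We now express $L$ as a product of local likelihood ratios. Let $S_{ij}=r_i-\sum_{l<j}X_{il}$, and let

$$q_{ij}=P(X_{ij}=1\mid X_{i1},\dots,X_{i,j-1}).$$

This is the probability that $\mathrm{CP}((y_{ij},\dots,y_{in}),S_{ij})$ selects $j$. Put

$$\Lambda_j(x)=\mu_j(x)\prod_i\Big(\frac{q_{ij}}{p_{ij}}\Big)^{x_i}\Big(\frac{1-q_{ij}}{1-p_{ij}}\Big)^{1-x_i},\qquad Z_j=\sum_x\Lambda_j(x).$$

Since $\omega_{ij}y_{ij}$ is the odds of $p_{ij}$, the function $\Lambda_j(x)$ is proportional to $v_j(s-x)$. So column $j$ is drawn from $\Lambda_j/Z_j$. For a table $x$,

$$\prod_j\Lambda_j(x^j)=\frac{P(x)\prod_j\mu_j(x^j)}{\prod_{i,j}p_{ij}^{x_{ij}}(1-p_{ij})^{1-x_{ij}}}.$$

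The logarithm of the right-hand side is an affine expression in $x$ whose linear part vanishes. Evaluating it at $x=p$ gives $-B(p)$. Consequently, whenever the algorithm completes a table,

$$L=N_B\prod_{j=1}^nZ_j.\tag{9}$$

PROOF OF THEOREM 1. Let $h_0=C_0\max_j\theta(z^j)$, where $C_0$ is a large constant. For a matrix $h$ with $\|h\|_\infty\le h_0$, put $y_{ij}(h)=\exp(h_{ij}+b_j(h))$. Choose $b(h)$ so that the expected column sums are the $c_j$'s and $b_1(h)=\log\beta_1$. As in Section 2.2, $b(h)$ exists and is unique, and it is smooth in $h$. We claim that

$$\|b(h)-\log\beta\|_\infty\le Ch_0\ell^2=o(1).\tag{10}$$

By continuity along the segment from 0 to $h$, it suffices to bound the derivative $\varphi$ of $b$ along that segment while all $|\log(y_{ij}/\beta_j)|\le1$. Differentiating the column sums gives

$$\sum_{l\ne j}a_{jl}(\varphi_j-\varphi_l+\epsilon_{jl})=0,\tag{11}$$

where $a_{jl}=-\sum_i\operatorname{Cov}(X_{ij},X_{il})>0$, $\epsilon_{jl}=-\epsilon_{lj}$ and $|\epsilon_{jl}|\le2h_0$. Divide the columns into at most $\ell+1$ classes, according to the integer part of $\log(\beta_1/\beta_j)$. By (3) and the properties of $\Delta_k$, the weights $a_{jl}$ of pairs drawn from two given classes agree up to an absolute constant factor.

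Fix a level $t\in[\min\varphi,\max\varphi)$. Call a pair *crossing* if $\varphi_l\le t<\varphi_j$, and *short* if in addition $\varphi_j-\varphi_l\le4h_0$. Summing (11) over the $j$'s with $\varphi_j>t$ shows that the weighted average of $\varphi_j-\varphi_l$ over crossing pairs is at most $2h_0$. So short pairs carry at least half of the weight of crossing pairs. Hence there are classes $I$ and $J$, possibly equal, between which short pairs exist and make up at least a fraction $1/C$ of the crossing pairs.

Let $n_+$, $n_-$ and $n_0$ count the $j\in I$ with $\varphi_j>t$, $\varphi_j\le t$ and $|\varphi_j-t|\le4h_0$, respectively. Between $I$ and $J$ there are at most $n_0|J|$ short pairs and at least $\min(n_+,n_-)|J|/2$ crossing pairs. Thus

$$n_0\ge\max\{1,\min(n_+,n_-)/C\}.$$

Let $t$ run through a grid of spacing $9h_0$, and fix $I$. Suppose that this inequality holds with $n_+\le n_-$ at three levels $t_1<t_2<t_3$. Then

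$$n_+(t_1)\ge n_0(t_2)+n_+(t_3)\ge\max\{1,(1+1/C)n_+(t_3)\}.$$

So there are $O(\log n)$ such levels, and likewise with $n_-\le n_+$. Summing over $I$, the range of $\varphi$ is $O(h_0\ell^2)$. This proves (10).

Let $p(h)$ be the mean matrix for $y(h)$. By (10), the odds of $p_{ij}(h)$ are within a factor $1+o(1)$ of those of $z_{ij}$. Define $h'_{ij}=-\partial_i\Gamma(p^j(h))$, normalized by $h'_{1j}=0$. By Lemma 1(ii), $\|h'\|_\infty\le h_0$ if $C_0$ is large enough. Brouwer's theorem gives a matrix $h$ with $h'=h$. For this $h$, the conditional Poisson law with mean $p^j$ has log-weights $\operatorname{logit}p_{ij}-h_{ij}$. These equal $\log\omega_{ij}$ up to a constant depending on $j$, so $y(h)$ is a Bethe scaling.

Finally, Theorem 1.1 of Anari and Oveis Gharan (2017) states the following. If $f$ and $g$ are multilinear real stable polynomials with nonnegative coefficients $f_x$ and $g_x$, and $\alpha$ has entries in $[0,1]$, then

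$$\sum_xf_xg_x\ge e^{-H(\alpha)}\inf_{w>0}\frac{f(w)}{w^\alpha}\;\inf_{w>0}\frac{g(w)}{w^\alpha}.$$

Take the stable polynomials $f=\prod_ie_{r_i}(w_i)$ and $g=\prod_je_{c_j}(w^j)$, and $\alpha=p$. This gives $N\ge N_B$. □

**4. One-step estimates.** We assume (2) throughout this section. By Theorem 1, we can choose $\zeta\to0$ with $\zeta\ge1/\ell$ and $\theta(p^j)\le\zeta^2/\ell^2$ for all $j$. Put $W_j=W(p^j)$ and $W_*=\ell^2/\zeta$, so that

$$p_{ij}\le\zeta W_j/W_*.\tag{12}$$

We call column $j$ *thick* if $W_j\ge W_*$, and *thin* otherwise. Define

$$\sigma_j=\frac{\beta_j}{\beta_j+\cdots+\beta_n},\qquad\gamma_j=-\tfrac12\log(1-\sigma_j)\ \ (j<n),\qquad\gamma_n=1+\tfrac12\log(1+W_n).$$

We shall show that $\log Z_j$ is typically not much larger than $\gamma_j$. These numbers telescope:

$$\gamma_j\ge\sigma_j/2,\qquad\sum_j\gamma_j\le\ell/2+2.\tag{13}$$

The first estimate concerns a single row. It is where the ordering of the columns matters.

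LEMMA 3. *There are numbers $\bar\sigma_j=(1+o(1))\sigma_j$, with $1-\bar\sigma_j=(1-o(1))(1-\sigma_j)$, such that the following hold. Put $\xi=q_{ij}-p_{ij}$ and $v=p_{ij}(1-p_{ij})$.*

(i) $q_{ij}\le\bar\sigma_jS_{ij}$ *and* $q_{ij}(1-q_{ij})\le2(1-\sigma_j)$.

(ii) $E^P\xi^2\le v\bar\sigma_j$, *and* $E^Pe^{\lambda\xi}\le\exp(\lambda^2v\bar\sigma_j)$ *for* $|\lambda|\bar\sigma_j\le1$.

(iii) *If $\lambda\ge0$, $\tau>0$ and $\lambda\sigma_j(v+\tau)=o(1)$, then* $E^P\exp(\lambda\xi^2I(|\xi|\le\tau))\le\exp((1+o(1))\lambda v\sigma_j)$.

PROOF. Let $w=(y_{ij},\dots,y_{in})$. When $S_{ij}$ increases from $s$ to $s+1$, the inclusion probabilities of the columns $l\ge j$ increase by amounts that sum to 1. By (3), these amounts are proportional to $w_l\Delta_s(w_{-l})$. Since $w_l\le(1+o(1))w_j$, we have $\Delta_s(w_{-l})\ge(1-o(1))\Delta_s(w_{-j})$. Hence the increment of $q_{ij}$ lies between 0 and

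$$\bar\sigma_j=\frac{\beta_j}{\beta_j+(1-o(1))\sum_{l>j}\beta_l}.$$

Part (i) follows, because $q_{ij}=0$ when $S_{ij}=0$ and $1-q_{ij}\le2(1-\sigma_j)$ when $S_{ij}=1$.

For (ii) we use a coupling, in the manner of Ghosh and Goldstein (2011). Given $X_{ij}=x$, the probability that row $i$ has $a$ ones before column $j$ is proportional to

$$e_a(y_{i1},\dots,y_{i,j-1})\,e_{r_i-x-a}(y_{i,j+1},\dots,y_{in}).$$

Let $A_x$ have this law. By log-concavity, $A_1$, $A_0$ and $A_1+1$ increase in the likelihood ratio order. The quantile coupling therefore has $0\le A_0-A_1\le1$, and the corresponding values of $\xi$ differ by at most $\bar\sigma_j$. For every function $f$,

$$E^P[\xi f(\xi)]=E^P[(X_{ij}-p_{ij})f(\xi)]=v\big(E^P[f(\xi)\mid X_{ij}=1]-E^P[f(\xi)\mid X_{ij}=0]\big).$$

The choice $f(\xi)=\xi$ gives the variance bound. For $f(\xi)=e^{\lambda\xi}$, the two conditional means differ by a factor of at most $e^{|\lambda|\bar\sigma_j}$, and the smaller one is at most $E^Pe^{\lambda\xi}$. Hence $|E^P\xi e^{\lambda\xi}|\le2|\lambda|v\bar\sigma_jE^Pe^{\lambda\xi}$ for $|\lambda|\bar\sigma_j\le1$. Integrating in $\lambda$ gives (ii).

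It follows that $E^P[\xi\sinh(t\xi)]\le2tv\bar\sigma_j\exp(t^2v\bar\sigma_j)$ for $0<t\le1/\bar\sigma_j$. On $|\xi|>x$ we have $\xi^2\le Ce^{-tx/2}\xi\sinh(t\xi)/t$. For $x\le\tau$, the choice $t=x/(4\bar\sigma_j(v+\tau))$ gives

$$E^P[\xi^2;|\xi|>x]\le Cv\bar\sigma_j\exp\Big(-\frac{x^2}{16\bar\sigma_j(v+\tau)}\Big).$$

Integrating against $2\lambda xe^{\lambda x^2}dx$ yields $E^P[\xi^2e^{\lambda\xi^2};|\xi|\le\tau]\le(1+o(1))v\sigma_j$. Part (iii) follows from $e^x-1\le xe^x$. □

The second estimate concerns a single column $j$. Fix $\eta\in(0,1/10)$ and a sufficiently small $\kappa=\kappa(\eta)\le\eta/20$. Constants may now depend on $\eta$. For $q\in[0,1]^m$ put

$$A(q)=\frac{|q-p^j|^2}{W_j},\qquad U(q)=\frac1{W_j}\sum_i(1-2p_{ij})(q_i-p_{ij}),$$

so that $W(q)/W_j=1+U(q)-A(q)$. We define a nonnegative function $F_j(q)$ as follows.

(a) Suppose that $j$ is thick and $\sigma_j\le\kappa/4$. Call $q$ *typical* if $|U(q)|\le\zeta^{1/4}$ and $A(q)\le\kappa/2$. For such $q$, put $F_j=(\frac12+2\eta)A+CU^2$.

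(b) Suppose that $j$ is thick and $\sigma_j>\kappa/4$. Call $q$ *typical* if $|U(q)|\le\zeta^{1/4}$ and $W(q)\ge(1-\zeta^{1/4})(1-\bar\sigma_j)W_j$. For such $q$, put $F_j=(1+\eta)\gamma_j$.

(c) If $j$ is thick and $q$ is not typical, put $F_j=C(\ell+|U|)$.

(d) If $j$ is thin, put $\tau_j=\sqrt\zeta\,W_j/W_*$ and

$$F_j=\frac{\frac12+2\eta}{W_j}\sum_i(q_i-p_{ij})^2I(q_i\le\tau_j)+\frac{C\log(2c_j)}{c_j}\sum_iq_i^2I(q_i>\tau_j).\tag{14}$$

LEMMA 4. *The constants can be chosen so that, for large $D$, every $j$, every $q\in[0,1]^m$ and every $\alpha\in[0,1]^m$ with sum $c_j$,*

$$G_{p^j}(\alpha)\le\tfrac12K(\alpha,q)+F_j(q).$$

PROOF. Write $p=p^j$, $W=W_j$, $G=G_p(\alpha)$ and $K=K(\alpha,q)$. By continuity, estimates for $\Gamma$ extend to boundary points $\alpha$. Note that $p\cdot(\alpha-p)=-WU(\alpha)/2$.

Suppose first that $A(\alpha)$, $|U(\alpha)|$ and $\max_i\alpha_i/W$ are all at most $4\kappa$. Along the segment $\alpha_t=p+t(\alpha-p)$ we have $W(\alpha_t)\ge(1-8\kappa)W$ and $\theta(\alpha_t)\le5\kappa$. Also $|\alpha_t\cdot(\alpha-p)|\le W(|U(\alpha)|+A(\alpha))$. If $\kappa$ is small enough, Taylor's formula and Lemma 1(iii) give

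$$G\le(\tfrac12+\eta)A(\alpha)+CU(\alpha)^2.\tag{15}$$

*Thick columns.* Since $A(\alpha)\le1+|U(\alpha)|$, Lemma 1(ii) gives, for every $\alpha$,

$$G\le\Gamma(p)-\Gamma(\alpha)+C|U(\alpha)|+o(1).\tag{16}$$

Each coordinate satisfies $(\alpha_i-q_i)^2\le2K(\alpha_i,q_i)(q_i(1-q_i)+|\alpha_i-q_i|)$. By Cauchy–Schwarz,

$$\|\alpha-q\|_1\le\sqrt{2KW(q)}+2K.\tag{17}$$

As $W(q)\le W(1+|U(q)|)$, this yields $|U(\alpha)|\le1+2|U(q)|+3K/W$. Since $\Gamma(p)\le C\ell$ and $W\to\infty$, we get $G\le C(\ell+|U(q)|)+K/4$. This settles case (c). It also settles typical $q$ unless $K\le C\ell$.

So let $q$ be typical and $K\le C\ell$. Then (17) gives $|U(\alpha)-U(q)|\le C\sqrt{K/W}=o(1)$.

In case (a), Pinsker's inequality gives $A(\alpha)\le(1+\eta)A(q)+CK/W$. Thus (15) applies, and $G\le F_j(q)+CK/W$, as required.

In case (b), (16) gives $G\le\Gamma(p)-\Gamma(\alpha)+o(1)$, and $\gamma_j\ge\kappa/8$. Put $\overline W=(1-\sigma_j)W$. If $\overline W\le\log\ell$, which includes $j=n$, then $\Gamma(p)\le(1+o(1))\gamma_j$ because $W\ge\ell^2$. Otherwise $\overline W\to\infty$, and

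$$\Gamma(p)=\gamma_j+\tfrac12\log(2\pi\overline W)+o(1).$$

If $K\ge\overline W^{1/2}$, the middle term is at most $K/2$. If not, (17) gives $W(\alpha)\ge(1-o(1))\overline W$, and Lemma 1(i) gives $\Gamma(\alpha)\ge\frac12\log(2\pi\overline W)-o(1)$. In each case $G\le K/2+(1+\eta)\gamma_j$.

*Thin columns.* By (12), $p_i\le\min(\zeta,\tau_j)$ and $W\ge(1-\zeta)c_j$. Let $T=\sum_i\alpha_iI(\alpha_i>\kappa)$.

If $T\le\kappa W$, then $\max\alpha_i\le2\kappa W$ and $|\alpha|^2\le3\kappa W$. Also $|p|^2\le2\zeta W$, so $A(\alpha)\le4\kappa$ and $U(\alpha)^2\le8\zeta A(\alpha)$, and (15) applies. If $T>\kappa W$, we use $G\le\Gamma(p)+C\theta(p)c_j\le C\log(2c_j)$. In both cases,

$$G\le\sum_i\Big[\frac{\frac12+\eta+o(1)}{W}(\alpha_i-p_i)^2+\frac{C\log(2c_j)}{c_j}\,\alpha_iI(\alpha_i>\kappa)\Big].$$

We bound each summand by $K(\alpha_i,q_i)/2$ plus the $i$th terms of (14). Let $q_0\le\kappa$ be a small constant.

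- If $q_i>q_0$, the summand is at most $Cq_i^2\log(2c_j)/c_j$.
- If $q_i\le q_0$ and $\alpha_i>\kappa$, it is at most $C\alpha_i$. For small $q_0$ this is at most $K(\alpha_i,q_i)/2$, since $K(\alpha_i,q_i)\ge\alpha_i\log(\kappa/(eq_0))$.
- If $q_i\le q_0$ and $\alpha_i\le\kappa$, we use $(\alpha_i-p_i)^2\le(1+\eta)(q_i-p_i)^2+2\kappa(1+1/\eta)K(\alpha_i,q_i)$. When $q_i>\tau_j$, we also use $(q_i-p_i)^2\le q_i^2$.

This completes the proof. □

**5. Complexity analysis.** Following Barvinok and Hartigan (2013), we call a sequence of margins *tame* if, for a fixed $\delta_0>0$, we have $\delta_0\le m/n\le1/\delta_0$ and the maximizer of $H$ on $\mathcal P$ has all its entries in $[\delta_0,1-\delta_0]$. We can now state the main result.

THEOREM 2. *Suppose that no entry is forced by the margins and that (2) holds. Let $L$ be the output of Algorithm 1.*

(i) *For every fixed integer $k\ge1$, we have $(E^QL^k)^{1/k}\le N_BD^{1/2+o(1)}$. In particular, $N_B\le N\le N_BD^{1/2+o(1)}$.*

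(ii) *We have $E^QL^2/N^2\le D^{1/2+o(1)}$. After Step 1, $mnD^{1/2+o(1)}\varepsilon^{-2}\log(2/\delta)$ operations suffice to estimate $N$ with relative error $\varepsilon$ and confidence $1-\delta$.*

(iii) *If the margins are tame and $n\to\infty$, then the hypotheses hold and $E^QL^2/N^2\le n^{o(1)}$. The cost in (ii) becomes $(mn)^{1+o(1)}\varepsilon^{-2}\log(2/\delta)$.*

Write $F_j$ for $F_j(q^j)$, which depends only on the columns before $j$. Define a measure on tables by

$$M(x)=\prod_j\Lambda_j(x^j)e^{-F_j},$$

and write $M[f]$ for the integral of $f$. The following Lyapunov inequality compares $M$ with the law $P$ of independent rows. Its proof uses the usual duality between entropy and Brascamp–Lieb inequalities [see Carlen and Cordero-Erausquin (2009)].

PROPOSITION 2. *For large $D$, we have $Z_j\le e^{F_j}$. Moreover, for all positive functions $f_i$ of a row,*

$$M\Big[\prod_if_i(X_i)\Big]\le\prod_i\big(E^Pf_i(X_i)^2\big)^{1/2}.$$

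*In particular, $M$ has total mass at most 1.*

PROOF. Fix the columns before $j$, and let $g_1,\dots,g_m$ be positive functions on $\{0,1\}$. We may assume that $Z_j>0$. By the Gibbs variational principle,

$$\log\sum_x\Lambda_j(x)\prod_ig_i(x_i)=\max_\nu\Big\{-\mathrm{KL}(\nu\|\mu_j)+K(\alpha,p^j)-K(\alpha,q^j)+\sum_iE^\nu\log g_i\Big\},$$

where $\alpha$ is the mean of $\nu$. By (5) and Lemma 4, the expression in braces is at most

$$F_j+\sum_i\big(E^\nu\log g_i-\tfrac12K(\alpha_i,q_{ij})\big).$$

Maximizing each summand separately gives

$$e^{-F_j}\sum_x\Lambda_j(x)\prod_ig_i(x_i)\le\prod_i\big(q_{ij}g_i(1)^2+(1-q_{ij})g_i(0)^2\big)^{1/2}.$$

Taking $g_i=1$ gives $Z_j\le e^{F_j}$. Now consider the Lyapunov function

$$\Phi_j=\prod_iE^P[f_i^2\mid X_{i1},\dots,X_{ij}]^{1/2}.$$

The previous inequality shows that $e^{-F_j}\sum_x\Lambda_j(x)\Phi_j\le\Phi_{j-1}$. Iterating from $j=n$ down to $j=1$ proves the claim. □

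Let $R$ be the sum, over the thin columns, of the second term of (14). Let $F'_j$ be the first term of (14) if $j$ is thin, and let $F'_j=F_j$ if $j$ is thick. Then $\sum F_j=\sum F'_j+R$. The next lemma is proved after Theorem 2. Its constants may depend on $k$ and $\eta$.

LEMMA 5. *Fix $k$. For large $D$, every $j$ and every $0\le\lambda\le4k\ell/\sigma_j$,*

$$M[e^{\lambda F'_j}]\le Ce^{(1+5\eta)\lambda\gamma_j}.$$

*Furthermore, $M[e^{2kR}]\le\exp(C\log^2\ell)$.*

PROOF OF THEOREM 2. By (9) and Proposition 2,

$$E^QL^k=N_B^k\sum_x\prod_j\Lambda_j(x^j)Z_j^{k-1}\le N_B^kM\big[e^{k\sum F_j}\big]\le N_B^kM\big[e^{2k\sum F'_j}\big]^{1/2}M\big[e^{2kR}\big]^{1/2}.$$

Put $\gamma=\sum\gamma_j$ and $\lambda_j=2k\gamma/\gamma_j$. By (13), $\lambda_j\le4k\ell/\sigma_j$. Hölder's inequality and Lemma 5 give

$$M\big[e^{2k\sum F'_j}\big]\le\prod_jM\big[e^{\lambda_jF'_j}\big]^{\gamma_j/\gamma}\le Ce^{2k(1+5\eta)\gamma}.$$

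Since $\gamma\le\ell/2+2$ and $\eta$ is arbitrary, the moment bound in (i) follows. The bounds on $N$ follow from Theorem 1 and $E^QL=N$.

For $k\ge2$, Hölder's inequality gives $E^QL^2\le N^{(k-2)/(k-1)}(E^QL^k)^{1/(k-1)}$. Since $k$ is arbitrary, (i) implies

$$E^QL^2/N^2\le D^{1/2+o(1)}N_B/N.\tag{18}$$

Part (ii) follows from $N_B\le N$ and Lemma 2. The estimate is the median of $O(\log(2/\delta))$ averages, each of $D^{1/2+o(1)}\varepsilon^{-2}$ replications.

For (iii), Proposition 1(ii) gives (2) and $D=O(n^2)$. With Theorem 1, it also shows that the entries of $p$ are bounded away from 0 and 1. By (18), it suffices to prove that $N\ge nN_B/C$.

Let $\hat z$ maximize $H$ on $\mathcal P$. Let $\mathcal T$ be the weighted number of spanning trees of the complete bipartite graph with edge weights $\hat z_{ij}(1-\hat z_{ij})$. We use formula (2.5.4) of Barvinok and Hartigan (2013), whose Edgeworth factor is bounded above and below for tame margins. With the matrix-tree theorem, it reads

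$$N=\Theta\big(e^{H(\hat z)}(2\pi)^{-(m+n)/2}\mathcal T^{-1/2}\big).$$

Now $\mathcal T$ is the product of the weighted degrees, divided by their sum, times the product of the nonzero eigenvalues of the normalized Laplacian. These $m+n-1$ eigenvalues sum to $m+n$, so their product is at most $e$. Let $\Psi(\alpha)$ be the sum of $\frac12\log(2\pi W(\cdot))$ over all rows and columns of $\alpha$. The degrees sum to $\Theta(n^2)$, so

$$\log N\ge H(\hat z)-\Psi(\hat z)+\log n-C.$$

On the other hand, Lemma 1(i) gives $\log N_B=H(p)-\Psi(p)+O(1)$. We also have $H(p)\le H(\hat z)-2|p-\hat z|^2$ and $|\Psi(p)-\Psi(\hat z)|\le C|p-\hat z|$. Hence $\log N_B\le H(\hat z)-\Psi(\hat z)+C$, as required. □

Before proving Lemma 5, we make three remarks.

First, the exponent $1/2$ in part (i) cannot be lowered, since $N\ge N_B\sqrt D/C$ for tame margins. We do not know the best exponent in part (ii).

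Second, under the same hypotheses the algorithm generates nearly uniform tables. Fix $a>0$ and accept a completed table with probability $\min(1,L/L_0)$, where $L_0=N_BD^{1/2+a}$. The total variation distance of the accepted table from uniform is at most $E^Q[L;L>L_0]/N$. By part (i), this is smaller than any fixed power of $1/D$. The expected number of trials is $O(D^{1/2+a})$.

Third, some restriction on the margins is unavoidable. Consider $4\times4$ tables with all sums 2. Once one column is filled, the six choices for a second column have $6,2,2,2,2$ and $1$ completions. The choices with 6 and 1 completions are complementary, and $6\cdot1\ne2\cdot2$, so this law is bounded away from all conditional Poisson laws. Now place $t$ such blocks on a diagonal, with ones above and zeros below. The margins force this pattern. A sampler that draws its columns from conditional Poisson laws, with any weights and in any adaptive order, then incurs relative entropy at least $1/C$ in each block. By Jensen's inequality, $EL^2/N^2\ge e^{t/C}$. Whether resampling can remove such obstructions for all margins remains open.

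PROOF OF LEMMA 5. For a thin column, apply Proposition 2 and Lemma 3(iii) with $\tau=\tau_j$. This is allowed because $p_{ij}\le\tau_j$ and $\lambda\sigma_j\tau_j/W_j\le4k\ell/W_*=o(1)$. We obtain

$$M[e^{\lambda F'_j}]\le\exp\big((1+o(1))(\tfrac12+2\eta)\lambda\sigma_j\big),$$

which suffices by (13).

Now let $j$ be thick. Proposition 2 and Lemma 3, with $\tau=1$, give

$$\begin{aligned}M[e^{tA}]&\le e^{(1+o(1))t\sigma_j}&&\text{for }0\le t=o(W_j/\sigma_j),\\ M[e^{tU}]&\le e^{2t^2\bar\sigma_j/W_j}&&\text{for }|t|\le W_j/(2\bar\sigma_j).\end{aligned}\tag{19}$$

The second bound implies

$$M(|U|>x)\le2\exp\big(-W_j\min(x,x^2)/(8\bar\sigma_j)\big).\tag{20}$$

We next bound the measure of the event that $q^j$ is not typical. The condition on $U$ is handled by (20). In case (a), apply Markov's inequality to the first bound in (19), with $t=\sqrt\zeta\,W_j/\sigma_j$.

In case (b), the condition on $W(q^j)$ is vacuous for $j=n$. For $j<n$, Lemma 3 shows that the variables $q_{ij}(1-q_{ij})$ lie in $[0,2(1-\sigma_j)]$, and that their $P$-means sum to at least $(1-\bar\sigma_j)W_j$. By Proposition 2, Chernoff's lower tail bound for their sum holds under $M$ with half the usual exponent.

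In both cases, since $W_j\ge\ell^2/\zeta$,

$$M(q^j\text{ is not typical})\le C\exp\Big(-\frac{\ell^2}{C\sigma_j\sqrt\zeta}\Big).$$

On the other hand, (19) gives $M[e^{2C\lambda(\ell+|U|)}]\le\exp(C\ell^2/\sigma_j)$. By Cauchy–Schwarz, the atypical event contributes $o(1)$ to $M[e^{\lambda F_j}]$.

In case (b), the typical event contributes at most $e^{(1+\eta)\lambda\gamma_j}$. In case (a), we have $\lambda=o(W_j/\sigma_j)$, so (20) gives $M[e^{2C\lambda U^2};|U|\le1]\le2$. Cauchy–Schwarz and (19) then bound the typical contribution by $2e^{(1+5\eta)\lambda\gamma_j}$. This proves the first assertion.

For the second assertion, write $4kR=\sum_{i,j}g_{ij}$. Here $g_{ij}=0$ for thick $j$, and for thin $j$

$$g_{ij}=Cq_{ij}^2I(q_{ij}>\tau_j)\log(2c_j)/c_j .$$

Put $d_j=c_j+\cdots+c_n$. By (4) and Theorem 1, $c_l\le2\beta_l\sum_i\rho_i$ for every $l$, where $\rho_i$ now refers to $\mathrm{CP}(y_i,r_i)$. For thin $j$ we also have $c_j\ge\beta_j\sum_i\rho_i/2$. Thus $\sigma_j\le4c_j/d_j$ for thin $j$, and Lemma 3(i) gives

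$$q_{ij}\le\min(1,CS_{ij}c_j/d_j).\tag{21}$$

We have $g_{il}\le Cc_l^{-1/2}q_{il}^{3/2}$, and $S_{il}\le S_{ij}$ for $l\ge j$. Therefore, on every path,

$$\sum_{l\ge j}g_{il}\le C\sum_{l\ge j}c_l\min\{1,(S_{ij}/d_l)^{3/2}\}\le C\int_0^\infty\min\{1,(S_{ij}/x)^{3/2}\}\,dx\le CS_{ij}.$$

Telescoping from the last column gives

$$E^P\exp\Big(\sum_jg_{ij}\Big)\le1+\sum_jE^P\big[g_{ij}e^{CS_{ij}}\big].\tag{22}$$

By (21), $g_{ij}=0$ unless $S_{ij}\ge s_j$, where $s_j=\max\{1,\sqrt\zeta\,d_j/(CW_*)\}$. By (12),

$$E^PS_{ij}\le\zeta d_j/W_*\le C\sqrt\zeta\,s_j.$$

Conditioning a conditional Poisson law on some coordinates gives another such law. So, by (3), the probability that given entries of a row all equal 1 is at most the product of their means. Hence $P(S_{ij}=s)\le(E^PS_{ij})^s/s!$. Since $\zeta\to0$, summing over $s\ge s_j$ yields

$$E^P[S_{ij}^3e^{CS_{ij}};S_{ij}\ge s_j]\le CE^PS_{ij}.$$

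Combine this with (21) and $\sum_iE^PS_{ij}=d_j$. We obtain

$$\sum_{i,j}E^P\big[g_{ij}e^{CS_{ij}}\big]\le C\log W_*\sum_j\frac{c_j}{d_js_j}\le C\log^2\big(W_*/\sqrt\zeta\big)\le C\log^2\ell,$$

where the last step uses $\zeta\ge1/\ell$. Proposition 2 and (22) now give the second assertion. □
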